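# On the Price of an Inexact Follower in Local Search for Interdiction Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an interdiction problem, a leader removes items to limit the value that a follower can collect from the remaining ones. When the follower's problem is hard, local search for the leader must rely on approximate responses. If these achieve a fraction $1-\delta$ of the optimum, then the known guarantee is local optimality up to a factor of about $1/(1-\delta)$, which is unbounded as $\delta$ approaches one. We determine how much of this loss is necessary. We consider a downward-closed follower with subadditive weights, and we assume that its algorithm keeps the guarantee, on the remaining gain, after a few items are fixed. For the $k$-flip neighborhood with fixed $k\ge2$, the best factor is $1+\delta$. For single flips with interdiction costs, it is $(\delta+\sqrt{4+4\delta-3\delta^2})/2$. Both factors are attained in polynomial time up to an arbitrarily small error, and improving either one takes exponentially many oracle queries. In particular, a constant guarantee requires no approximation algorithm for the follower. Unless P=NP, the thresholds for weighted clique interdiction are exactly $2$ and the golden ratio, respectively, and the threshold for maximum coverage interdiction with $k\ge2$ is $1+1/e$.

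**Keywords:** bilevel optimization, interdiction, local search, inexact follower, hardness of approximation

## 1 Introduction

Interdiction problems are bilevel programs in which a *leader* blocks some items and a *follower* then optimizes over the items that are left. Let $E=\{1,\dots,n\}$ be the set of items, and identify its subsets with their incidence vectors. We study problems of the form:

$$
[\mathbf{IP}]:\quad z^*:=\min_{x\in\mathcal X}\ z(x),\qquad z(x):=a(x)+\varphi(x),\qquad \varphi(x):=\max\{w(S):\ S\in\mathcal I,\ S\cap x=\varnothing\}.
$$

Here, $\mathcal X\subseteq 2^E$ is the leader's feasible set and $a(x):=\sum_{u\in x}a_u$ is the interdiction cost. The family $\mathcal I$ consists of the follower's feasible sets, and $w$ gives their weights. Knapsack, weighted clique and maximum coverage interdiction all have this form, and each can be written as a bilevel mixed-integer linear program (MILP).

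The *$k$-flip neighborhood* of $x$ consists of the decisions in $\mathcal X$ that differ from $x$ in at most $k$ items. We say that $x$ has *local ratio at most $R$* if $z(x)\le R\,z(x')$ for every neighbor $x'$.

**Local optimality with an inexact follower.** Clemente and Prokopyev (preprint) analyze local search when the follower's problem is solved only to within a factor $1-\delta$. For symmetric bilevel MILPs, which include the examples above, their Proposition 1 yields the local ratio $(1+\varepsilon)/(1-\delta)$. For clique interdiction, one of their two main test problems, this gives no constant in polynomial time, because maximum clique is inapproximable (Zuckerman 2007).

A local guarantee, however, compares two decisions that differ in only a few items. It does not require knowing the value of either one. This suggests a question that, to our knowledge, has not been asked: *what is the best local ratio that the leader can secure with a follower of accuracy $\delta$?* Under the assumptions stated below, the answer is:

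$$
\rho_1(\delta):=\frac{\delta+\sqrt{4+4\delta-3\delta^2}}{2},\qquad\qquad \rho_k(\delta):=1+\delta\quad\text{for }k\ge2. \tag{1}
$$

**Main contributions.**

(i) **We replace the loss $1/(1-\delta)$ by $1+\delta$.** For every fixed $k$, the local ratio $1+\delta+\varepsilon$ is attainable in time polynomial in the input size and $1/\varepsilon$ (Theorem 1). This includes $\delta=1$, where nothing is assumed about approximating the follower.

(ii) **We attain the smaller ratio $\rho_1(\delta)$ for single flips,** again up to an arbitrarily small error (Theorem 2). The algorithm descends on a new potential function, which ignores small interdiction costs and inflates large ones.

(iii) **We show that both curves are optimal.** For every rational $\delta\in(0,1]$, a smaller constant requires $2^{\Omega(n)}$ oracle queries (Theorem 3). Unless P=NP, the bounds are also tight for explicitly given instances of weighted clique interdiction (Theorem 4) and, if $k\ge2$, of coverage interdiction (Theorem 5). The lower bounds for $k=1$ use interdiction costs, while those for $k\ge2$ hold with $a=0$.

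**Technical assumptions.** Rational data are scaled to integers, $k$ is a constant, and $\varepsilon\in(0,1]$. We assume that:

- **A1:** $a\in\mathbb Z^n_+$, membership in $\mathcal X$ can be tested in polynomial time, and some $x^0\in\mathcal X$ is given.
- **A2:** $\mathcal I$ is nonempty and closed under taking subsets, and membership in $\mathcal I$ can be tested in polynomial time. The function $w:2^E\to\mathbb Z_+$ is computable in polynomial time, with $w(\varnothing)=0$ and $w(S\cup T)\le w(S)+w(T)$.
- **A3:** The follower has a polynomial-time $\delta$-completion algorithm $\mathcal A$ for a given rational $\delta\in[0,1]$; see Definition 1.

Assumption **A3** is stronger than having a $\delta$-approximation algorithm, since the guarantee must survive the fixing of a few items. It holds trivially for $\delta=1$.

**The remainder of the paper.** Section 2 reviews related work, and Section 3 introduces seeded followers. Sections 4 and 5 contain the two algorithms, Section 6 contains the lower bounds, and Section 7 concludes. Proofs are collected in the appendix. Table 1 gives an overview.

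| Follower | Earlier ratio | $k=1$ | $k\ge2$ | Matching lower bound |
|---|---|---|---|---|
| any, under **A1**–**A3** | $1/(1-\delta)$ | $\rho_1(\delta)$ | $1+\delta$ | all $k$, oracle model |
| maximum coverage | $e/(e-1)\approx1.582$ | $\approx1.309$ | $1+1/e\approx1.368$ | $k\ge2$, unless P=NP |
| weighted clique | no constant | $(1+\sqrt5)/2$ | $2$ | all $k$, unless P=NP |

*Table 1: Local ratios attainable in polynomial time, up to an arbitrarily small error. The two ratios for weighted clique are attained exactly.*

## 2 Literature review

**Interdiction with a hard follower.** Many interdiction problems with an NP-hard follower are $\Sigma_2^p$-complete (Grüne and Wulf 2025). Exact methods exploit the fact that a follower's solution stays feasible when it loses its interdicted items (Fischetti et al. 2019; Furini et al. 2019; Tanınmış and Sinnl 2022). Our Lemma 1 uses the same fact. Global approximation algorithms often replace the follower's value by a tractable estimate and then pay the ratio of that estimate; see Chen et al. (2022), Weninger (2026), and Wang and Wang (2026). Our local guarantees are better than the ratio of the estimate that they use. Most vital vertices for the independent set problem are studied on special graph classes by Bazgan et al. (2011).

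**Local search for single-level problems.** Approximate local optimality is due to Orlin et al. (2004). Descending on an auxiliary potential, as in Section 5, is the non-oblivious local search of Khanna et al. (1998). Enumerating a few items and completing them heuristically goes back to Sahni (1975). There, enumeration improves the approximation ratio itself. Here, it need not improve that ratio, and its role is to control the error by the value of a neighboring decision.

**Local search for bilevel problems.** The complexity of exact local optimality in bilevel linear programs is studied by Prokopyev and Ralphs (2024) and Sugishita and Carvalho (2025). Inexact followers appear in Zare et al. (2020) and Shi et al. (2023). The closest work is Clemente and Prokopyev (preprint), from which we take the notions of weak and approximate local optimality for bilevel MILPs. In their terminology, local ratio at most $R$ means $(R-1)$-local optimality. Their bound applies to more general linking constraints than ours, and Remark 1 shows that it is tight in that generality.

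## 3 Seeded followers

### 3.1 Completion algorithms and valid estimates

A *seed at $x$* is a set $T\in\mathcal I$ with $T\cap x=\varnothing$. A *completion* of $T$ is a set $S\in\mathcal I$ with $T\subseteq S$ and $S\cap x=\varnothing$. Let $\varphi(x;T)$ be the largest weight of a completion.

**Definition 1.** A deterministic algorithm $\mathcal A$ is a *$\delta$-completion algorithm* if, given $x$ and a seed $T$ at $x$, it returns a completion $\mathcal A(x,T)$ such that:

$$
w(\mathcal A(x,T))-w(T)\ \ge\ (1-\delta)\big(\varphi(x;T)-w(T)\big).\qquad\blacksquare
$$

Our $k$-flip algorithms need this guarantee only for $x\in\mathcal X$ and $|T|\le k$. For knapsack or clique, completing $T$ is a smaller problem of the same type, so any approximation algorithm for the follower qualifies. For a monotone submodular function under a cardinality constraint, the greedy algorithm qualifies with $\delta=1/e$ (Nemhauser et al. 1978). Returning $T$ itself qualifies with $\delta=1$.

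The *$r$-seeded follower* tries every seed of size at most $r$ and keeps the best response. Its value, and the resulting estimate of the leader's objective, are:

$$
g_r(x):=\max\{w(\mathcal A(x,T)):\ T\text{ is a seed at }x,\ |T|\le r\},\qquad G_r(x):=a(x)+g_r(x).
$$

The analysis uses only the following property of $g_r(x)$.

**Definition 2.** A number $g$ is *$r$-valid at $x$* if $g\le\varphi(x)$ and $g\ge\delta\,w(T)+(1-\delta)\varphi(x;T)$ for every seed $T$ at $x$ with $|T|\le r$. ■

**Lemma 1.** *The number $g_r(x)$ is $r$-valid at $x$. Moreover, let $g$ be $r$-valid at $x$.*

*(i) If $|x'\setminus x|\le r$, then $\varphi(x)\le g+\delta\,\varphi(x')$.*

*(ii) If $x\subseteq x'$ and $g'$ is $r$-valid at $x'$, then $\min\{g,g'\}$ is $r$-valid at $x'$.*

An ordinary approximation algorithm has an error of at most $\delta\varphi(x)$. Part (i) bounds the error at $x$ by $\delta\varphi(x')$, for every neighbor $x'$ at once. Thus, the estimate is most accurate when a much better neighbor exists.

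### 3.2 Example: why seeds are needed

Let $0<\delta<1$, and take three items with weights $1$, $1-\delta$ and $1-\delta$. The follower picks one item, the leader interdicts at most one, $a=0$ and $k=2$. Always returning an available light item is a $\delta$-approximation algorithm, and it makes all leader's decisions look equally good. Hence, local search may stop after interdicting a light item, with local ratio $1/(1-\delta)$. The $1$-seeded follower avoids this outcome because one of its seeds is the heavy item.

## 4 Weak local optima of a seeded follower

Consider the following method. Start at $x^0$, and while some neighbor $x'$ of the current decision $x$ has $(1+\varepsilon)G_r(x')<G_r(x)$, move to $x'$. The method stops at a weak $\varepsilon$-local optimum with respect to the $r$-seeded follower.

**Theorem 1.** *Assume **A1**–**A3**, and suppose that $|x'\setminus x|\le r$ whenever $x'$ is a neighbor of $x$. The method stops after $\mathcal O(\varepsilon^{-1}\log(2+z(x^0)))$ moves at a decision with local ratio at most $1+\delta+\varepsilon$. For the $k$-flip neighborhood and $r=k$, each move uses $\mathcal O(n^{2k})$ calls to $\mathcal A$.*

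In the terminology of Clemente and Prokopyev, seeding improves $\frac{\delta+\varepsilon}{1-\delta}$-local optimality to $(\delta+\varepsilon)$-local optimality. This has consequences even when no approximation algorithm is available.

**Corollary 1.** *Assume only **A1** and **A2**. For the $k$-flip neighborhood, the local ratio $2+\varepsilon$ is attainable in time polynomial in the input size and $1/\varepsilon$. If $w$ is additive, then the local ratio $2$ is attainable in polynomial time.*

For a constant budget, the guarantee becomes global.

**Corollary 2.** *Assume **A1**–**A3**, and let $|x|\le h$ for all $x\in\mathcal X$, where $h$ is a constant. Then, a minimizer of $G_h$ over $\mathcal X$ can be found in polynomial time, and its objective function value is at most $(1+\delta)z^*$.*

For example, the $h$ most vital vertices for maximum weighted clique can be approximated within a factor of $2$, although the value of the returned decision cannot be estimated within any constant unless P=NP.

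**General linking constraints.** What Theorem 1 needs is that a move destroys only a few of the follower's items. This also holds for packing constraints with small linking coefficients.

**Proposition 1.** *Let $\varphi(x)=\max\{c^\top y:\ By+Lx\le b,\ y\in\{0,1\}^m\}$, and assume that this problem is feasible for every $x\in\mathcal X$. Let all data be integer, with $c\ge0$ and $B\ge0$, and let every column of $L$ have $1$-norm at most $\ell$. Define seeds and completions with respect to the follower's feasible set at $x$, and assume **A1** and **A3**. Then, the bounds of Theorem 1 on the number of moves and on the local ratio hold for the $k$-flip neighborhood with $r=k\ell$.*

## 5 Finding an approximate local optimum under single flips

### 5.1 A non-oblivious local search

With single flips, the leader weighs the known cost of one item against an uncertain benefit. Comparing values of $G_1$ does not balance the two possible mistakes, so we use a different potential.

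Fix a rational $R$ with $\rho_1(\delta)\le R\le1+\delta$, and let $s:=R-\delta\in(0,1]$. For a decision $x$ and an estimate $g\ge 0$ of $\varphi(x)$, define:

$$
\Lambda(x,g):=\max_{J\subseteq x}\ \frac{s\,g+R\,a(J)}{s+(1-s)|J|}. \tag{2}
$$

For each size of $J$, the maximum is attained by the most expensive items of $x$. Hence, $\Lambda$ can be computed by sorting. Equivalently, $\Lambda(x,g)$ is the solution $\lambda$ of:

$$
\lambda=g+\frac1s\sum_{u\in x}\big(Ra_u-(1-s)\lambda\big)^+ .
$$

In this form, costs that are small relative to $\lambda$ are ignored and large costs are inflated. For $\delta=0$, we recover $\Lambda(x,g)=a(x)+g$.

**Algorithm 1** - single-flip search

1. Set $x\leftarrow x^0$ and $g\leftarrow g_1(x^0)$.
2. *(Addition.)* Look for $u\notin x$ such that $x':=x\cup\{u\}\in\mathcal X$ and $g':=\min\{g,g_1(x')\}$ satisfy $\Lambda(x',g')\le\Lambda(x,g)$. If there is one, set $(x,g)\leftarrow(x',g')$ and go to line 2.
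3. *(Removal.)* Look for $u\in x$ such that $x':=x\setminus\{u\}\in\mathcal X$ and $g':=g_1(x')$ satisfy $(1+\varepsilon)\Lambda(x',g')<\Lambda(x,g)$. If there is one, set $(x,g)\leftarrow(x',g')$ and go to line 2.
4. Return $x$.

### 5.2 Runtime and performance guarantees

The algorithm never sees $z$. The next lemma shows that it nevertheless accepts every flip that improves $z$ substantially.

**Lemma 2.** *Let $g$ be $1$-valid at $x$, and let $g'$ be $1$-valid at $x'$.*

*(i) If $x'=x\cup\{u\}$ with $u\notin x$, $g'\le g$ and $z(x)>R\,z(x')$, then $\Lambda(x',g')\le\Lambda(x,g)$.*

*(ii) If $x'=x\setminus\{u\}$ with $u\in x$ and $z(x)>(1+\varepsilon)R\,z(x')$, then $(1+\varepsilon)\Lambda(x',g')<\Lambda(x,g)$.*

**Theorem 2.** *Assume **A1**–**A3**. Algorithm 1 returns a decision with local ratio at most $(1+\varepsilon)R$ for the $1$-flip neighborhood. It makes $\mathcal O(n\varepsilon^{-1}\log(2+z(x^0)))$ moves, each of which uses $\mathcal O(n^2)$ calls to $\mathcal A$.*

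Since $R$ can be chosen arbitrarily close to $\rho_1(\delta)$, this gives the first curve in (1). Its endpoint $\rho_1(1)$ is the golden ratio, and there a simpler method removes the error $\varepsilon$.

**Proposition 2.** *Assume only **A1** and **A2**. For the $1$-flip neighborhood, a decision with local ratio at most $(1+\sqrt5)/2$ can be found in polynomial time, using at most $n$ moves.*

## 6 Lower bounds

### 6.1 Followers given by an oracle

In the *oracle model*, an algorithm knows $\mathcal X$, $a$ and $w$. It accesses $\mathcal I$ only through membership tests and a $\delta$-completion oracle. The oracle keeps its guarantee for every $x\subseteq E$ and for seeds of every size, which is more than our algorithms use. The algorithm need not be a local search.

**Theorem 3.** *Fix $k\ge1$, a rational $\delta\in(0,1]$ and $R<\rho_k(\delta)$. In the oracle model, a randomized algorithm that finds a decision with $k$-flip local ratio at most $R$ with probability at least $2/3$ needs $2^{\Omega(n)}$ queries. This holds for additive $w$ and $\mathcal X=\{x:|x|\le1\}$, and with $a=0$ if $k\ge2$.*

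**Remark 1.** Suppose that a single leader's variable may block arbitrarily many items, as is allowed in general symmetric bilevel MILPs. Then, the same argument rules out every constant below $1/(1-\delta)$; see Appendix C.2. Thus, the bound of Clemente and Prokopyev is optimal in the oracle model for that wider class. ■

### 6.2 Clique and coverage interdiction

In *weighted clique interdiction*, the items are the vertices of a graph, $\mathcal I$ is the family of cliques, and $w$ is additive.

**Theorem 4.** *For weighted clique interdiction under **A1**, the local ratio $2$ is attainable in polynomial time for every fixed $k\ge2$, and $(1+\sqrt5)/2$ is attainable for $k=1$. Unless P=NP, no smaller constant is attainable in either case. The hardness holds for $\mathcal X=\{x:|x|\le1\}$, and with $a=0$ if $k\ge2$.*

In *coverage interdiction*, the items are subsets of a weighted universe. The follower picks at most a given number of them and collects the weight of their union. The threshold for this problem lies at an interior point of the curve $\rho_k$.

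**Theorem 5.** *Fix $k\ge2$. For coverage interdiction under **A1**, every constant local ratio above $1+1/e$ is attainable in polynomial time. Unless P=NP, no constant below $1+1/e$ is attainable, even for $\mathcal X=\{x:|x|\le1\}$ and $a=0$.*

In these hard instances with $k\ge2$, every decision is a neighbor of every other one. Hence, the global guarantee of Corollary 2 is tight for both problems already at $h=1$.

## 7 Conclusion and further research directions

Under **A1**–**A3**, the price of an inexact follower in $k$-flip local search is given exactly by (1) in the oracle model. It never exceeds $2$, however hard the follower's problem is. The bounds are also tight, unless P=NP, for clique interdiction and, if $k\ge2$, for coverage interdiction.

Several questions remain. We do not know whether $\rho_1(1/e)$ is tight for coverage interdiction under single flips. Our results do not cover asymmetric problems, in which the two levels weigh the follower's items differently. Finally, the guarantees are worst-case bounds, and we have not run experiments. Seeding multiplies the number of follower's calls by $\mathcal O(n^k)$, and it would be useful to know when a much smaller family of seeds suffices.

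## References

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. (1998). "Proof verification and the hardness of approximation problems". In: *Journal of the ACM* 45.3, pp. 501–555.

Bazgan, C., Toubaline, S., and Tuza, Z. (2011). "The most vital nodes with respect to independent set and vertex cover". In: *Discrete Applied Mathematics* 159.17, pp. 1933–1946.

Chen, L., Wu, X., and Zhang, G. (2022). "Approximation algorithms for interdiction problem with packing constraints". arXiv:2204.11106.

Clemente, E. C. and Prokopyev, O. A. (preprint). "On local search in bilevel mixed-integer linear programming". University of Zurich.

Feige, U. (1998). "A threshold of ln n for approximating set cover". In: *Journal of the ACM* 45.4, pp. 634–652.

Feige, U., Goldwasser, S., Lovász, L., Safra, S., and Szegedy, M. (1996). "Interactive proofs and the hardness of approximating cliques". In: *Journal of the ACM* 43.2, pp. 268–292.

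Feige, U., Lovász, L., and Tetali, P. (2004). "Approximating min sum set cover". In: *Algorithmica* 40.4, pp. 219–234.

Fischetti, M., Ljubić, I., Monaci, M., and Sinnl, M. (2019). "Interdiction games and monotonicity, with application to knapsack problems". In: *INFORMS Journal on Computing* 31.2, pp. 390–410.

Furini, F., Ljubić, I., Martin, S., and San Segundo, P. (2019). "The maximum clique interdiction problem". In: *European Journal of Operational Research* 277.1, pp. 112–127.

Grüne, C. and Wulf, L. (2025). "The complexity of blocking all solutions". arXiv:2502.05348.

Jensen, P. M. and Korte, B. (1982). "Complexity of matroid property algorithms". In: *SIAM Journal on Computing* 11.1, pp. 184–190.

Khanna, S., Motwani, R., Sudan, M., and Vazirani, U. (1998). "On syntactic versus computational views of approximability". In: *SIAM Journal on Computing* 28.1, pp. 164–191.

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. (1978). "An analysis of approximations for maximizing submodular set functions I". In: *Mathematical Programming* 14, pp. 265–294.

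Orlin, J. B., Punnen, A. P., and Schulz, A. S. (2004). "Approximate local search in combinatorial optimization". In: *SIAM Journal on Computing* 33.5, pp. 1201–1214.

Prokopyev, O. A. and Ralphs, T. K. (2024). "On the complexity of finding locally optimal solutions in bilevel linear optimization". Preprint.

Sahni, S. (1975). "Approximate algorithms for the 0/1 knapsack problem". In: *Journal of the ACM* 22.1, pp. 115–124.

Selman, A. L. (1979). "P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP". In: *Mathematical Systems Theory* 13, pp. 55–65.

Shi, X., Prokopyev, O. A., and Ralphs, T. K. (2023). "Mixed integer bilevel optimization with a k-optimal follower: a hierarchy of bounds". In: *Mathematical Programming Computation* 15.1, pp. 1–51.

Sugishita, N. and Carvalho, M. (2025). "Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable". arXiv:2510.21126.

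Tanınmış, K. and Sinnl, M. (2022). "A branch-and-cut algorithm for submodular interdiction games". In: *INFORMS Journal on Computing* 34.5. arXiv:2103.15788.

Wang, C. and Wang, C. (2026). "Randomized max-vertex-coverage interdiction under matroid constraints". arXiv:2605.10526.

Weninger, N. (2026). "A simple (2+ε)-approximation for knapsack interdiction". arXiv:2604.21877.

Zare, M. H., Prokopyev, O. A., and Sauré, D. (2020). "On bilevel optimization with inexact follower". In: *Decision Analysis* 17.1, pp. 74–95.

Zuckerman, D. (2007). "Linear degree extractors and the inapproximability of max clique and chromatic number". In: *Theory of Computing* 3, pp. 103–128.

## A Proofs for Sections 3 and 4

**Proof of Lemma 1.** Each completion is feasible for the follower, so $g_r(x)\le\varphi(x)$. The other inequalities in Definition 2 follow from Definition 1.

(i) Let $S$ be an optimal follower's decision at $x$, and let $T:=S\cap x'$. Since $S\cap x=\varnothing$, we have $T\subseteq x'\setminus x$, and so $|T|\le r$. By **A2**, $T$ is a seed at $x$ and $S\setminus T$ is feasible at $x'$. As $S$ completes $T$, we have $\varphi(x;T)=\varphi(x)=w(S)$. Validity and subadditivity then give:

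$$
\varphi(x)-g\ \le\ \delta\big(w(S)-w(T)\big)\ \le\ \delta\,w(S\setminus T)\ \le\ \delta\,\varphi(x').
$$

(ii) Clearly, $\min\{g,g'\}\le\varphi(x')$. Every seed $T$ at $x'$ is also a seed at $x$, and $\varphi(x';T)\le\varphi(x;T)$. Hence, both $g$ and $g'$ are at least $\delta w(T)+(1-\delta)\varphi(x';T)$ whenever $|T|\le r$. ■

**Proof of Theorem 1.** The values of $G_r$ are nonnegative integers, and $G_r\le z$. Each move reduces $G_r$ by a factor of more than $1+\varepsilon$, which bounds the number of moves. Let $x$ be the final decision and $x'$ one of its neighbors. By Lemma 1(i) and the stopping rule:

$$
z(x)\ \le\ G_r(x)+\delta\varphi(x')\ \le\ (1+\varepsilon)G_r(x')+\delta\varphi(x')\ \le\ (1+\varepsilon+\delta)\,z(x').
$$

In the $k$-flip case, there are $\mathcal O(n^k)$ neighbors and $\mathcal O(n^k)$ seeds for each. ■

**Proof of Corollary 1.** For the first claim, take $\mathcal A(x,T)=T$ and $\delta=1$.

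For additive $w$, let $\mathcal A$ return the heaviest completion that adds at most one item to $T$. If $S$ is an optimal completion, then $T\cup\{v\}$ is a completion for each $v\in S\setminus T$. Hence, $\mathcal A$ gains at least $w(S\setminus T)/n$, and we may take $\delta=1-1/n$. Apply Theorem 1 with $\varepsilon=1/n$. ■

**Proof of Corollary 2.** There are $\mathcal O(n^h)$ decisions. Let $\hat x$ minimize $G_h$, and let $x^*$ minimize $z$. Since $|x^*\setminus\hat x|\le h$, Lemma 1(i) gives:

$$
z(\hat x)\le G_h(\hat x)+\delta\varphi(x^*)\le G_h(x^*)+\delta\varphi(x^*)\le(1+\delta)z^*.\qquad\blacksquare
$$

**Proof of Proposition 1.** Let $S$ be optimal at $x$, and let $x'$ be a $k$-flip neighbor. The total violation of the constraints by $S$ at $x'$ is an integer that does not exceed $k\ell$.

Since $B\ge0$ and the follower's problem is feasible, the empty set is feasible at $x'$. Therefore, any violated row has a positive coefficient on some item of the current set. Removing that item lowers the total violation by at least one. Repeating this step, we obtain $T\subseteq S$ with $|T|\le k\ell$ such that $S\setminus T$ is feasible at $x'$. Also, $T$ is a seed at $x$ because $B\ge0$.

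These are the only properties of $T$ used in the proof of Lemma 1(i). The proof of Theorem 1 then applies unchanged. ■

## B Proofs for Section 5

The number $\rho_1(\delta)$ is the larger root of $R^2-\delta R+\delta^2-\delta-1=0$. At $R=1+\delta$, the left-hand side equals $\delta^2\ge0$, so $\rho_1(\delta)\le1+\delta$. Also, $2\rho_1(\delta)-\delta=\sqrt{4+4\delta-3\delta^2}\ge2$. Consequently, for $\rho_1(\delta)\le R\le 1+\delta$ and $s=R-\delta$, we have:

$$
0<s\le1\le R,\qquad s^2+\delta(R-1)\ge1,\qquad R+s\ge2. \tag{3}
$$

**Proof of Lemma 2.** Write $\Lambda:=\Lambda(x,g)$. In both cases $|x'\setminus x|\le1$, so Lemma 1(i) gives $\varphi(x)\le g+\delta\varphi(x')$.

(i) The hypothesis implies:

$$
R\big(a(x)+a_u+\varphi(x')\big)\ <\ a(x)+g+\delta\varphi(x').
$$

Since $R\ge1$ and $g'\le\varphi(x')$, it follows that:

$$
s\,g'+R\,a_u<g. \tag{4}
$$

Let $J\subseteq x$. The term of $J$ in $\Lambda(x',g')$ is at most $\Lambda$, because $g'\le g$. For the set $J\cup\{u\}$, we use (4) and $g\le\Lambda$, where the latter comes from the empty set in (2). We obtain:

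$$
s g'+R a_u+R\,a(J)\ \le\ (1-s)g+\big(sg+R\,a(J)\big)\ \le\ \big(s+(1-s)(|J|+1)\big)\Lambda .
$$

Thus, every term of $\Lambda(x',g')$ is at most $\Lambda$.

(ii) Let $t:=1+\varepsilon$ and $A:=a(x')$. The hypothesis reads $A+a_u+\varphi(x)>tR\,(A+\varphi(x'))$. We bound $\varphi(x)$ in two ways: by $\varphi(x')$, which holds as $x'\subseteq x$, and by $g+\delta\varphi(x')$. Together with $g'\le\varphi(x')$ and $t\ge1$, the two bounds give:

$$
a_u\ >\ (tR-1)A+t(R-1)\,g',\qquad\qquad a_u+g\ >\ (tR-1)A+t\,s\,g'.
$$

Multiply the first inequality by $\delta$, multiply the second by $s>0$, and add them. Since $s+\delta=R$, we get from (3):

$$
s\,g+R\,a_u\ >\ R(tR-1)A+t\big(s^2+\delta(R-1)\big)g'\ \ge\ R(tR-1)A+t\,g'. \tag{5}
$$

Now let $J\subseteq x'$ and $j:=|J|$. Using the set $J\cup\{u\}$ in (2), then (5) and $A\ge a(J)$, we obtain:

$$
\big(1+(1-s)j\big)\Lambda\ \ge\ s g+R a_u+R\,a(J)\ >\ t\big(g'+R^2a(J)\big). \tag{6}
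$$

If $j=0$, then (6) says that $\Lambda>tg'$, and $g'$ is the term of the empty set in $\Lambda(x',g')$. If $j\ge1$, then:

$$
\frac{s+(1-s)j}{1+(1-s)j}\ \ge\ \frac1{2-s}\ \ge\ \max\Big\{s,\frac1R\Big\},
$$

where the last inequality uses $s(2-s)\le1$ and $R+s\ge2$. Multiplying (6) by the fraction on the left gives:

$$
\big(s+(1-s)j\big)\Lambda\ >\ t\big(s g'+R\,a(J)\big).
$$

Hence, every term of $\Lambda(x',g')$ is smaller than $\Lambda/t$. ■

**Proof of Theorem 2.** By Lemma 1, the stored number $g$ is always $1$-valid at the current decision, and each number $g'$ tested in lines 2 and 3 is $1$-valid at $x'$. At termination, both tests fail for all neighbors. By Lemma 2, $z(x)\le(1+\varepsilon)R\,z(x')$ for every neighbor $x'$.

It remains to count the moves. Taking $|J|\le1$ in (2) shows that $\Lambda(x,g)\ge g$ and that $\Lambda(x,g)\ge a_u$ for all $u\in x$. As these numbers are integers, $\Lambda$ is either zero or at least one. Initially, $\Lambda\le g+R\,a(x^0)\le2z(x^0)$.

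The potential never increases, and each removal reduces it by a factor of more than $1+\varepsilon$. Thus, there are $\mathcal O(\varepsilon^{-1}\log(2+z(x^0)))$ removals. At most $n$ additions can occur consecutively. Finally, each move examines at most $n$ neighbors, with at most $n+1$ seeds for each. ■

**Proof of Proposition 2.** Let $\gamma:=(1+\sqrt5)/2$. Put $\bar w_u:=w(\{u\})$ if $\{u\}\in\mathcal I$, and $\bar w_u:=0$ otherwise. Call $u$ *cheap* if $\gamma a_u<\bar w_u$. This is equivalent to the integer inequality $\bar w_u^2>a_u\bar w_u+a_u^2$.

Starting at $x^0$, add a cheap item or remove an item that is not cheap, as long as such a move stays in $\mathcal X$. Each item is flipped at most once. Let $x$ be the final decision, and let $x'\neq x$ be a neighbor.

If $x'=x\cup\{u\}$, then $u$ is not cheap. By **A2**, $\varphi(x)\le\varphi(x')+\bar w_u$. Since $a_u\le z(x')$, we get:

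$$
z(x)\le z(x')-a_u+\bar w_u\le z(x')+(\gamma-1)a_u\le\gamma\,z(x').
$$

If $x'=x\setminus\{u\}$, then $u$ is cheap and $\bar w_u\le\varphi(x')$. Since $\varphi(x)\le\varphi(x')$, we get:

$$
z(x)\le z(x')+a_u\le z(x')+\bar w_u/\gamma\le(1+1/\gamma)\,z(x')=\gamma\,z(x').\qquad\blacksquare
$$

## C Proofs for Section 6

### C.1 Selecting the better of two blocks

Fix a rational $\delta\in(0,1]$, let $q:=1-\delta$, and let $0<\eta<\delta$. A *block* is a downward-closed family with additive weights in which every item weighs at most $\eta$. A block is *high* if its heaviest set has weight exactly $1$. It is *low* if its heaviest set has weight at most $q+\eta$.

Given two blocks on disjoint sets of items, we build an instance of $[\mathbf{IP}]$ with $\mathcal X=\{x:|x|\le1\}$. The items form two *sides*. Side $i$ consists of block $i$ and possibly one *special item*. A set is feasible for the follower if it lies within one side and its intersection with that side's block is feasible in the block. The remaining data depend on $k$.

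- **For $k\ge2$:** side $i$ has a special item $u_i$ of weight $\delta$, and $a=0$.
- **For $k=1$:** the weights in block 1 are multiplied by $q$. Side 1 has a special item $u$ of weight $1-q^2$, and side 2 has none. The cost $a_u\ge0$ is a rational number within $\eta$ of $\rho_1(\delta)-1$. Every other item costs $3$.

**Lemma 3.** *Fix $R<\rho_k(\delta)$, and let $\eta$ be sufficiently small. Suppose that one block is high and the other is low. Then, any decision with local ratio at most $R$ identifies the high block.*

**Proof.** First, let $k\ge2$, so that all decisions are neighbors. Suppose that block $i$ is high. Then:

$$
z(\{u_i\})\le\max\{1,\ \delta+q+\eta\}=1+\eta.
$$

At any other decision, the follower can take $u_i$ together with an optimal set of block $i$, less at most one item. This gives a value of at least $1+\delta-\eta$. For small $\eta$, the only decision with local ratio at most $R$ is therefore $\{u_i\}$.

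Next, let $k=1$ and $\rho:=\rho_1(\delta)$, so that $\rho(\rho-\delta)=1+\delta q$. In both cases, $z(\varnothing)\le\max\{1-q^2+q,\,1\}\le5/4$. Thus, each decision $\{v\}$ with $v\ne u$ loses a factor of more than $2$ against its neighbor $\varnothing$, and is excluded.

If block 1 is high, then:

$$
z(\varnothing)\ge1-q^2+q=\rho(\rho-\delta),\qquad z(\{u\})\le a_u+q+\eta\le\rho-\delta+2\eta .
$$

For small $\eta$, this excludes $\varnothing$. If block 2 is high, then:

$$
z(\{u\})\ge a_u+1\ge\rho-\eta,\qquad z(\varnothing)\le\max\{1-q^2+q(q+\eta),\,1\}\le1+\eta .
$$

For small $\eta$, this excludes $\{u\}$. Hence, the decision is $\{u\}$ in the first case and $\varnothing$ in the second. ■

### C.2 Proof of Theorem 3 and Remark 1

We hide a random feasible set, which is a standard device in oracle lower bounds; see, e.g., Jensen and Korte (1982). Fix $\eta$ as in Lemma 3. For an integer $K\ge2/\eta$, let:

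$$
\tau:=\lfloor\eta K/2\rfloor,\qquad K_0:=\lceil qK\rceil+\tau\ \le\ (q+\eta)K\ <\ K.
$$

Each block has $2K$ items of weight $1/K$. In the *null instance*, the feasible sets of each block are those of size at most $K_0$, so both blocks are low. In the *instance $(i,H)$*, where $H$ is a $K$-element subset of block $i$, all subsets of $H$ are feasible in block $i$ as well. This makes block $i$ high.

**The oracle.** The *default answer* to $(x,T)$ is computed as follows. For each side that contains $T$, add that side's special item if it is available. Then, add available block items in index order, until the set has $K_0$ block items or none is left. Return the heaviest of the resulting sets, breaking ties by a fixed rule. The default answer does not depend on $(i,H)$.

A query set is a *hit* if it contains more than $\tau$ items of block $i$ and all of these belong to $H$. On instance $(i,H)$, the oracle returns an optimal completion if the seed is a hit, and the default answer otherwise. Seeds that are infeasible are rejected.

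We check that this is a $\delta$-completion oracle. Suppose that the seed is not a hit, and consider a side that contains it.

- If this is not side $i$, or if the seed's block items are not all in $H$, then the default completion is optimal within the side.
- Otherwise, the seed has at most $\tau$ block items. The default completion adds either all available block items or at least $K_0-\tau\ge qK$ of them. No completion adds more than $K$.

In each case, the default completion also takes the special item when possible. Hence, it achieves at least a fraction $q$ of the best gain within the side. Taking the better side preserves this guarantee.

**The bound.** Any query that is not a hit receives the same answer as in the null instance. For membership tests, this follows from $K_0\ge\tau$.

Choose $i$ and $H$ uniformly at random. Fix the coins of an algorithm that makes at most $Q$ queries, and consider its run on the null instance. A fixed set of more than $\tau$ items of block $i$ lies in $H$ with probability at most $2^{-\tau}$. Thus, with probability at least $1-Q2^{-\tau}$, the algorithm behaves on $(i,H)$ exactly as in the null run.

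By Lemma 3, the output of the null run is correct for at most one value of $i$. The success probability is therefore at most $1/2+Q2^{-\tau}$. Since $n\le4K+2$, a success probability of $2/3$ requires $Q\ge2^\tau/6=2^{\Omega(n)}$. This proves Theorem 3.

For Remark 1, use the same two blocks without special items or costs. A single binary leader's variable decides which of the two blocks is removed entirely. Removing the low block gives the value $1$, while removing the high block gives at most $q+\eta$. Any local ratio below $1/(q+\eta)$ identifies the high block, and the same query bound applies. ■

### C.3 Proof of Theorem 4

The upper bounds are Corollary 1 and Proposition 2. For the lower bounds, we use the following observation of Selman (1979).

**Lemma 4.** *Suppose that a polynomial-time algorithm, given two Boolean formulas, selects one of them, and that it selects the satisfiable one whenever exactly one is satisfiable. Then, P=NP.*

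**Proof.** Fix the variables of a formula one at a time. At each step, keep the restriction that the algorithm selects. A satisfiable formula stays satisfiable throughout, so it suffices to check the final assignment. ■

We also use the following consequence of the PCP theorem (Feige et al. 1996; Arora et al. 1998). For every $\eta>0$, a formula can be mapped in polynomial time to a graph $\Gamma$ and an integer $N\le|V(\Gamma)|$. The clique number of $\Gamma$ is at least $N$ if the formula is satisfiable, and at most $\eta N$ otherwise.

Replace $\Gamma$ by the graph on $V(\Gamma)\times\{1,\dots,N\}$ in which $(v,j)$ and $(v',j')$ are adjacent if $vv'$ is an edge and $j\ne j'$. This caps the clique number at $N$. Next, replace each vertex by a clique of $\lceil1/\eta\rceil$ twins, and multiply $N$ by the same number, so that $N\ge1/\eta$. With vertex weights $1/N$, the cliques now form a block for $\delta=1$. It is high if the formula is satisfiable and low otherwise.

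Apply the construction of Appendix C.1 to the blocks of two formulas. The result is a clique interdiction instance: each special item is adjacent to all vertices of its block, and there are no edges between the sides. By Lemma 3, an algorithm with local ratio below $\rho_k(1)$ selects the satisfiable formula whenever exactly one is satisfiable. Lemma 4 completes the proof. ■

### C.4 Proof of Theorem 5

Coverage functions are monotone and submodular, and hence subadditive. Their marginal gains over a seed are also monotone and submodular. Thus, the greedy algorithm is a $\delta$-completion algorithm for every $\delta\ge1/e$ (Nemhauser et al. 1978), and the upper bound follows from Theorem 1.

**The source problem.** We use the theorem of Feige (1998) in the form given by Feige et al. (2004). For all constants $c_0,\eta>0$, a formula can be mapped in polynomial time to an integer $K$ and a set system on a universe $U$, whose sets all have $|U|/K$ points, such that:

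- if the formula is satisfiable, then some $K$ sets cover $U$;
- otherwise, for each $\ell\le c_0K$, any $\ell$ sets cover at most a fraction $1-(1-1/K)^\ell+\eta$ of $U$.

Take $c_0=\ln(1/\eta)$, so that the second bound holds trivially for larger $\ell$ as well. We may assume that $K\ge1/\eta$, since otherwise satisfiability is decided by enumeration. As $(1-1/K)^\ell\ge e^{-\ell/K}-1/K$, in the unsatisfiable case:

$$
\text{for every }\ell\ge0,\text{ any }\ell\text{ sets cover at most a fraction }1-e^{-\ell/K}+2\eta\text{ of }U. \tag{7}
$$

Taking $m$ disjoint copies and replacing $K$ by $mK$ preserves the set sizes and the satisfiable case. It also preserves (7), by concavity. Hence, given two formulas, we obtain systems on universes $U_1$ and $U_2$ with the same $K$.

**The instance.** Choose a rational $p\in[1/e-\eta,\,1/e]$. The new universe has three disjoint parts, each with uniform weights:

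- $C=U_1\times U_2$, of total weight $1-p$;
- $P_1$, a copy of $U_2$, of total weight $p$;
- $P_2$, a copy of $U_1$, of total weight $p$.

A set $S$ of system 1 becomes the item that covers $S\times U_2$ in $C$ and the copy of $S$ in $P_2$. A set $S$ of system 2 becomes the item that covers $U_1\times S$ in $C$ and the copy of $S$ in $P_1$. Each of these *ordinary items* has weight $1/K\le\eta$. There are also two special items $u_1$ and $u_2$, where $u_i$ covers $P_i$. The follower picks at most $K+1$ items, the leader interdicts at most one, and $a=0$.

**The gap.** Suppose that exactly one formula is satisfiable. By symmetry, let it be the first.

If $x\ne\{u_1\}$, then the follower can take $u_1$ and all but at most one of the $K$ items that cover $C\cup P_2$. Hence, $z(x)\ge1+p-\eta$.

Now let $x=\{u_1\}$. To bound the follower's value, grant it $u_2$ for free. At a loss of at most $\eta$, assume that it takes at most $K$ ordinary items. Suppose that $\sigma K$ of them come from system 2, where $\sigma\in[0,1]$, and that these cover a fraction $\beta$ of $U_2$. The items from system 1 leave at least a fraction $\sigma$ of $U_1$ uncovered. The covered weight is thus at most:

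$$
p+p\beta+(1-p)\big(1-\sigma(1-\beta)\big)\ =\ 1+p\beta-(1-p)\,\sigma(1-\beta).
$$

The right-hand side increases in $\beta$, with slope at most one. By (7), it is at most:

$$
1+e^{-\sigma}\Big(p\,(e^\sigma-1)-(1-p)\,\sigma\Big)+2\eta\ \le\ 1+2\eta .
$$

The last inequality holds because $e^\sigma-1\le(e-1)\sigma$ on $[0,1]$ and $p(e-1)\le1-p$. Therefore, $z(\{u_1\})\le1+3\eta$.

For $k\ge2$, all decisions are neighbors. If $R<1+1/e$ and $\eta$ is small, then $\{u_1\}$ is the only decision with local ratio at most $R$. An algorithm that attains $R$ thus selects the satisfiable formula, and Lemma 4 implies P=NP. ■
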